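# Advantage-Weighted Policy Improvement: A Curse of Horizon for Every Choice of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion actor can be improved by sampling actions, weighting them by a function of their advantage, and fitting a new actor to the weighted sample. We ask how accurate each fit must be when only the initial policy is assumed to cover the optimal one. The required precision is essentially exponential in the effective horizon $H$, whatever the weights. For every schedule of positive, continuous, nondecreasing weight functions, we construct a Markov decision process in which a single fitting error of size $\exp(-H^{1-o(1)})$ suffices to keep all iterates $\Omega(H)$-suboptimal. The critic is exact, and the initial policy selects the optimal action with probability at least $1/3$ at every state. Conversely, the Kullback–Leibler (KL) tilt tolerates squared Hellinger errors of size $C^{-H}/\mathrm{poly}(H,\log C)$, where $C$ is the initial coverage coefficient. This is a last-iterate guarantee on general state and action spaces, with no assumption that later iterates cover the comparison policy's actions. It removes that assumption from the analysis of Schrödinger–Föllmer Actor–Critic while retaining its statistical rate. For log-concave weights and tabular refitting, we also show that the exponent $H\log C$ is asymptotically sharp for the number of sampled actions.

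## 1 Introduction

Generative actors represent a policy by a sampler whose density may be unavailable. A widely used update needs only samples and critic values. Given the current policy $\pi_k$ and its advantage function $A_k$, it forms the target

$$
\bar\pi_{k+1}(\mathrm da\mid s)\propto g_k\bigl(A_k(s,a)\bigr)\,\pi_k(\mathrm da\mid s) \tag{1.1}
$$

and fits $\pi_{k+1}$ to it by weighted regression. The choice $g_k(x)=e^{x/\lambda}$ gives KL-regularized policy improvement. Clipped exponentials, linear weights and filters are also common.

Jiao et al. (2026) implement the exponential choice with a conditional Schrödinger–Föllmer diffusion. For their method, SFAC, they bound the error of each fit and propagate it through the iterations. The propagation uses their Assumption 4.5, under which every target produced by the algorithm covers the comparison policy with one fixed constant. This is a condition on the outcome of training. An optimal action can look poor until the states that follow it have been learned. It loses probability in the meantime, and an accurate generative model may discard it.

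Two questions follow. Does the method converge if only the initial policy provides coverage? If the cost is high, can better weights reduce it? There is a natural candidate: weights that barely penalize negative advantages should protect an action while it waits.

We show that the answer to the first question is yes, at a cost exponential in the horizon, and that no schedule of weights essentially reduces this cost. Let $\varepsilon^\star(H)$ be the largest fitting error that some schedule tolerates when the initial coverage coefficient is three (Section 4.3 gives the definition). We prove

$$
cH^{-6}\,3^{-H}\;\le\;\varepsilon^\star(H)\;\le\;\exp\bigl(-H^{1-o(1)}\bigr). \tag{1.2}
$$

### 1.1 Contributions

- **A lower bound for all weight schedules.** Theorem 4.1 allows a different weight function in every round, with arbitrary shape and step size, and any number of rounds. Its proof turns the selection that a schedule needs for one MDP into a harder MDP.

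- **Convergence under initial action coverage.** Theorem 4.2 bounds the last-iterate gap of the unmodified KL update for any actor with small Hellinger error. It covers continuous actions and suboptimal comparison policies, whose coverage by the iterates can vanish even without fitting errors.

- **The sharp sample exponent.** Theorem 4.3 shows that tabular refitting needs $C^{(1-o(1))H}$ samples per round for all log-concave weights, including adaptively chosen ones. The KL tilt attains this exponent.

### 1.2 Related Work

**Weighted regression.** Reweighting and refitting goes back to Dayan and Hinton (1997) and Peters and Schaal (2007). Variants include MPO (Abdolmaleki et al., 2018), AWR (Peng et al., 2019), CRR (Wang et al., 2020), and the diffusion methods of Ding et al. (2024) and Ma et al. (2025). Štrupl et al. (2022) and Brun and Sun (2026) prove convergence of exact iterations. For re-estimated critics and inexact fits, the survey of Nenu et al. (2026) gives one-step improvement bounds. Shu et al. (2026) treat inexact fits in contextual bandits through a drift term involving the comparison policy.

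**Policy mirror descent.** Our upper bound builds on the statewise regret argument of Even-Dar et al. (2009) and the monotonicity argument of Agarwal et al. (2021). Approximate versions usually assume accuracy under the comparison policy or concentrability along the iterates (Agarwal et al., 2021; Alfano et al., 2023). Müller and Cayci (2024) identify the exact gradient flow with an entropy-regularization path, which suggests the scale $C^{-H}$.

**Loss of coverage.** Mei et al. (2020) expose the role of the smallest optimal-action probability in softmax policy gradient. Li et al. (2023) prove an exponential lower bound for that method using a chain in which each state waits for earlier ones. We borrow the waiting chain. Our new ingredients are the dilution lemma and the induction over scales, which handle arbitrary weights. Huang et al. (2026) ask which self-sampling algorithms preserve initial coverage. In contextual bandits, they show that REINFORCE does not and that approximate mirror descent does. We address the multistep question for the updates (1.1). Table 1 compares the guarantees.

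*Table 1: Guarantees for iterated policy improvement.*

| Result | Setting | Actor | Action coverage | Conclusion |
|---|---|---|---|---|
| Štrupl et al. | MDP | exact | initial | asymptotic convergence |
| Huang et al. | bandit | softmax linear | initial | polynomial complexity |
| Jiao et al. | MDP | diffusion | all iterates | average-iterate rate |
| Theorem 4.2 | MDP | any accurate fit | initial | last-iterate rate |
| Theorem 4.1 | MDP | worst accurate fit | initial | lower bound for all weights |

### 1.3 Outline

Section 2 fixes notation and Section 3 describes the updates. Section 4 states the results, and Section 5 gives the main lemmas. Section 6 concludes. The appendix contains the full proofs.

## 2 Preliminaries

### 2.1 Notation

For probability measures $p,q$, write $\mathsf h^2(p,q)=\int(\sqrt{\mathrm dp}-\sqrt{\mathrm dq})^2$. Then $\mathsf h$ is a metric and $\mathsf h^2(p,q)\le\mathrm{KL}(p\|q)$. We write $x_+=\max\{x,0\}$. An interval of rounds is a set of consecutive nonnegative integers.

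### 2.2 Markov Decision Process

The state and action spaces are standard Borel. The MDP has transition kernel $P$, mean reward $r\in[0,1]$, initial law $P_1$, and discount $\gamma\in(0,1)$. Its effective horizon is $H=1/(1-\gamma)$.

A policy $\pi$ has value functions $V^\pi,Q^\pi\in[0,H]$, return $J(\pi)=\mathbb E_{P_1}V^\pi$, and state kernel $P^\pi$. Its occupancy measure from a state law $\rho$ is

$$
d^\pi_\rho=H^{-1}\sum_{t\ge0}\gamma^t\rho(P^\pi)^t,\qquad d^\pi=d^\pi_{P_1}.
$$

For a policy sequence, put $V_k=V^{\pi_k}$, $Q_k=Q^{\pi_k}$ and $A_k=Q_k-V_k$. The comparison policy is $\pi^\star$. The inequality $\pi^\star\le C\pi_0$ is understood between measures at each state.

## 3 Method

### 3.1 Reweighting and Refitting

Define $\bar\pi_{k+1}$ by (1.1), using the true advantage of the fitted policy $\pi_k$. The *fitting error* is

$$
e_k(s)=\mathsf h^2\bigl(\pi_{k+1}(\cdot\mid s),\bar\pi_{k+1}(\cdot\mid s)\bigr).
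$$

The *exact iteration* has $e_k\equiv0$.

### 3.2 Diffusion and Tabular Actors

SFAC uses a critic $\widehat Q_k$ and the target $\widehat\pi_{k+1}\propto\pi_ke^{\widehat Q_k/\lambda}$. It obtains $\pi_{k+1}$ by weighted Brownian-bridge regression and Euler–Maruyama sampling. If $|\widehat Q_k|\le B_Q$ with $B_Q\ge H$, Appendix C.1 shows that

$$
e_k\le2\,\mathrm{KL}(\widehat\pi_{k+1}\|\pi_{k+1})
+2\lambda^{-2}e^{B_Q/\lambda}\,\mathbb E_{\pi_k}(\widehat Q_k-Q_k)^2 \tag{3.1}
$$

at every state. Thus $e_k$ accounts for critic, regression and discretization errors.

In a finite MDP, *tabular refitting* draws $n$ independent actions $a_i\sim\pi_k(\cdot\mid s)$ at every state and sets

$$
\pi_{k+1}(\cdot\mid s)=\frac{\sum_{i=1}^ng_k(A_k(s,a_i))\,\delta_{a_i}}{\sum_{i=1}^ng_k(A_k(s,a_i))}. \tag{3.2}
$$

This is the weighted maximum-likelihood estimate. It is also the law generated by the unrestricted minimizer of the bridge loss, when that loss is averaged over time and bridge noise and the diffusion is solved exactly.

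## 4 Theoretical Analysis

### 4.1 Lower Bound for Arbitrary Weights

**Assumption 4.1.** Each $g_k:\mathbb R\to(0,\infty)$ is continuous and nondecreasing. The schedule $(g_k)_{k\ge0}$ is fixed in advance and may depend on $H$.

**Theorem 4.1 (Lower bound for every schedule).** *For every $\delta\in(0,1)$ there is $H_0$ with the following property. Let $H\ge H_0$, put $D=H^{1-\delta}$, and let the schedule satisfy Assumption 4.1. Then there are an MDP with at most $H$ states and $H$ actions, a deterministic optimal policy $\pi^\star$, an initial policy with $\pi^\star\le3\pi_0$, and a round $\tau\le\infty$ such that:*

1. *The exact iterates satisfy $J(\pi^\star)-J(\pi_k)\ge0.3H$ for $k<\tau$. If $\tau<\infty$, then $\pi_\tau$ gives probability at most $e^{-D}$ to the optimal action at the initial state.*
2. *Some policy sequence starting at $\pi_0$ satisfies*
$$
\sup_{k,s}e_k(s)\le2e^{-D}
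\qquad\text{and}\qquad
\inf_{k\ge0}\{J(\pi^\star)-J(\pi_k)\}\ge0.3H .
$$
*Its fitting error is nonzero for at most one pair $(k,s)$.*

**Remark 4.1.** The single error removes the rare optimal action. A batch of fewer than $e^D/2$ draws from $\pi_\tau$ misses this action with probability at least $1/2$, and removing an unobserved action increases the weighted likelihood.

The obstruction also holds for KL errors when $g_k(H)/g_k(-H)\le e^{D/2}$ for all $k$. From round $\tau$ on, cap the probability of that action at $e^{-D}$. Each target gives it probability at most $e^{-D/2}$, so $\mathrm{KL}(\bar\pi_{k+1}\|\pi_{k+1})\le De^{-D/2}$. The gap stays above $H/4$.

**Remark 4.2.** The MDP depends on the schedule, and some suboptimal actions have very small initial probabilities. The theorem rules out a polynomial guarantee based on fitting accuracy alone. It does not assert that every particular learner fails. Theorem 4.3 proves failure from sampling alone for a narrower family of weights.

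### 4.2 Convergence under Initial Coverage

Here $\pi^\star$ need not be optimal. Let $\mathcal K$ be its discounted KL cost relative to $\pi_0$, and let $\Gamma$ be the same cost given the first action:

$$
\mathcal K=\sum_{t\ge0}\gamma^t(P^{\pi^\star})^t\,\mathrm{KL}(\pi^\star\|\pi_0),
\qquad
\Gamma(s,a)=\log\frac{\mathrm d\pi^\star}{\mathrm d\pi_0}(a\mid s)+\gamma P\mathcal K(s,a).
$$

Put $D_0=\mathbb E_{d^{\pi^\star}}\mathrm{KL}(\pi^\star\|\pi_0)$. These quantities do not involve later iterates.

Let $\nu_k$ be the occupancy measure of $\pi_{k+1}$ started from $d^{\pi^\star}$, and define the average fitting error

$$
\varepsilon=\frac1K\sum_{k<K}\max\{\mathbb E_{d^{\pi^\star}}e_k,\ \mathbb E_{\nu_k}e_k\}.
$$

**Theorem 4.2 (Last-iterate guarantee).** *Let $g_k(x)=e^{x/\lambda}$, suppose $D_0<\infty$, and put $b=H^2/\lambda+\log H+3$. For every policy sequence, every $K\ge1$ and every $u\ge0$,*

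$$
J(\pi^\star)-J(\pi_K)\le\frac{\lambda(HD_0+b)}K
+H^2\,\mathbb P_{d^{\pi^\star}\otimes\pi^\star}(\Gamma>u)
+5(1+\lambda)H^2e^{u+b}K\varepsilon. \tag{4.1}
$$

*If $\pi^\star\le C\pi_0$, then $\Gamma\le H\log C$. In that case the choice $\lambda=H^2$ gives*

$$
J(\pi^\star)-J(\pi_K)\le\frac{H^2(H\log C+\log H+4)}K+550\,H^5C^HK\varepsilon. \tag{4.2}
$$

Substituting (3.1) into (4.1) yields the following consequence.

**Corollary 4.1 (SFAC).** *Fix $H,\lambda,C,B_Q$, and suppose $\pi^\star\le C\pi_0$. Suppose that, for all $k$ and both $\nu\in\{d^{\pi^\star},\nu_k\}$,*

$$
\mathbb E\bigl[\mathbb E_\nu\mathrm{KL}(\widehat\pi_{k+1}\|\pi_{k+1})+\mathbb E_{\nu\otimes\pi_k}(\widehat Q_k-Q_k)^2\bigr]\le\varepsilon_n\le1 .
$$

*Then $K=\lceil\varepsilon_n^{-1/2}\rceil$ gives $\mathbb E[J(\pi^\star)-J(\pi_K)]\le O(\sqrt{\varepsilon_n})$.*

**Remark 4.3.** For smoothness $\zeta$ and state–action dimension $d$, the one-step estimates of Jiao et al. (2026) have order $\widetilde O(n^{-\zeta/(d+2\zeta)})$. Their replay concentrability condition transfers those estimates to the laws above. Corollary 4.1 then gives their rate $\widetilde O(n^{-\zeta/(2d+4\zeta)})$ for the last iterate. Their Assumption 4.5 is replaced by its action-coverage part at $k=0$. Coverage of states by the training data is still needed to make $\varepsilon$ small.

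### 4.3 Optimal Precision and Sample Size

Say that a schedule *tolerates* $\varepsilon_0$ if there is a $K$ for which $J(\pi^\star)-J(\pi_K)\le H/4$ holds in every finite MDP of effective horizon $H$, whenever $\pi^\star$ is optimal, $\pi^\star\le3\pi_0$, and $\sup_{k,s}e_k(s)\le\varepsilon_0$. Let $\varepsilon^\star(H)$ be the supremum of the errors tolerated by schedules satisfying Assumption 4.1.

**Corollary 4.2 (Optimal precision).** *The bounds (1.2) hold with an absolute constant $c>0$. In particular, $\log(1/\varepsilon^\star(H))=H^{1+o(1)}$.*

The upper bound follows from Theorem 4.1. The lower bound is (4.2) with $K=\lceil8H(H\log3+\log H+4)\rceil$.

**Theorem 4.3 (Sample size of tabular refitting).** *Consider (3.2) with $C$ actions, uniform $\pi_0$, optimal $\pi^\star$, and $0<\delta\le1/10$.*

1. *Let $C\ge8/\delta$ and $H\ge1/\delta$. There is a three-state MDP with the following property. Suppose each $g_k$ is positive, nondecreasing and log-concave, and is chosen by any rule that sees the samples up to and including round $k$. If*
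$$
n\le(\delta C/8)^{(1-5\delta)H},
$$
*then with probability at least $5/8$, $J(\pi^\star)-J(\pi_k)\ge\delta H/2$ for all $k$.*
2. *In every MDP with $S$ states, the weights $e^{x/H^2}$ reach expected gap at most $\delta H/10$ with $n=C^H\,\mathrm{poly}(H,S,C,1/\delta)$ and polynomially many rounds.*

**Remark 4.4.** Exponential, upper-clipped exponential and logistic weights are log-concave, so part 1 includes adaptive temperatures. Taking $\delta=1/\log C$ and $C\to\infty$ gives the lower bound $C^{(1-o(1))H}$. Hence the exponent of $C^H$ in (4.2) cannot be reduced by a constant factor.

## 5 Proof Sketches

### 5.1 Proof Sketch of Theorem 4.1

Throughout this subsection and Appendix A, the iteration is exact and $H\ge50$. Normalize by $v_k=V_k/H$, $q_k=Q_k/H$, $\alpha_k=A_k/H$, and $\phi_k(x)=\log g_k(Hx)$. At any state,

$$
\log\frac{\pi_{k+1}(a)}{\pi_{k+1}(a')}-\log\frac{\pi_k(a)}{\pi_k(a')}
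=\phi_k(\alpha_k(a))-\phi_k(\alpha_k(a')). \tag{5.1}
$$

For an interval $I$ and $\theta\ge0$, define the *selection at scale $\theta$* by

$$
\Lambda_I(\theta)=\sum_{k\in I}\{\phi_k(\theta)-\phi_k(-1/8)\}.
$$

It is nonnegative and nondecreasing in both $I$ and $\theta$.

**The building block.** We repeatedly *append* a state $s$ to an existing state $s^-$. The new state has two kinds of actions.

- The action $a^\star$ pays zero. It moves to $s^-$ with probability $\beta$ and otherwise stays at $s$.
- An *exit of value $c$* pays $c$ and moves to an absorbing state that pays $c$ forever. Its normalized action value is $c$.

Appending does not change the iteration at existing states. Let $\bar c_k$ be the mean exit value under $\pi_k(\cdot\mid s)$, conditional on exiting. No reward is paid before the process exits or reaches $s^-$, and $q_k(a^\star)=\gamma\{(1-\beta)v_k(s)+\beta v_k(s^-)\}$. Therefore

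$$
v_k(s)\le\max\{\bar c_k,v_k(s^-)\},\qquad
q_k(a^\star)\le\gamma\max\{\bar c_k,v_k(s^-)\},\qquad
\alpha_k(a^\star)\le\beta. \tag{5.2}
$$

**From selection to dilution.** Suppose the schedule selects much more at scale $\theta$ than at a smaller scale $\theta'$. We first locate rounds in which this happens.

**Lemma 5.1 (Windows).** *Put $w=4\log H+2$ and $\kappa=12w$. Let $0\le\theta'<\theta$ and $\tau<\infty$, and let $m$ be an integer with $1\le m\le M$. Suppose*

$$
\Lambda_{[0,\tau)}(\theta')\le M,\qquad\Lambda_{[0,\tau)}(\theta)\ge\kappa M.
$$

*Then there are disjoint intervals $I_1<\dots<I_{m'}$ in $[0,\tau)$, with $m'\le m$, and numbers $d_i\ge1$ with $\sum_id_i\ge m$, such that*

$$
\Lambda_{I_i}(\theta)-\Lambda_{I_i}(\theta')\ge d_i+2\log H. \tag{5.3}
$$

*Moreover, if $|I_i|>1$, then $d_i=1$ and $\Lambda_{I_i}(\theta')\le1$.*

Given these windows, put $k_i=\min I_i$ and $k_{m'+1}=\tau$. Use exits $x_0,\dots,x_{m'}$ of values $c_i=c_0+100\theta i$. Call a state *low* if $\gamma v_k\le c_i$ whenever $0\le i\le m'$ and $k<k_{i+1}$. We choose the initial probabilities so that exit $x_i$ emerges during $I_i$ and takes probability from $a^\star$.

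**Lemma 5.2 (Dilution).** *Assume $1/8\le c_0\le1/2$ and $c_{m'}\le c_0+1/10$. Append a state $s$ with these exits to a low state $s^-$. Suppose either that $\beta\le\theta'$, or that $\beta=1$ and $\gamma v_k(s^-)\le c_0$ for $k<\tau$. Then $\pi_0(\cdot\mid s)$ can be chosen so that $s$ is low and*

$$
\pi_0(a^\star)\ge1/3,\qquad\pi_\tau(a^\star)\le e^{-m}\pi_\tau(x_{m'}).
$$

**From dilution to selection.** A chain of diluted states must recover one block at a time.

**Lemma 5.3 (Delay).** *Let $\ell,L\ge1$ be integers, $m\ge0$, $c\ge1/8$, $3\beta\le1/8$, and $(3\beta)^{\ell+1}\le1/(8H)$. Append $(\ell+1)L$ states in series to $s^-$, each with move probability $\beta$ and a best exit $x$ of value $c$. Suppose $\gamma v_k(s^-)\le c$ for $k<\tau$, and $\pi_\tau(a^\star)\le e^{-m}\pi_\tau(x)$ at every new state. Then there is $\tau'\in[\tau,\infty]$ such that the last state satisfies $\gamma v_k\le c$ for $k<\tau'$, and*

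$$
\tau'=\infty\quad\text{or}\quad\Lambda_{[\tau,\tau')}(\beta)\ge L(m+1).
$$

**Induction over scales.** Let $B$ be a small power of $H$. Exits spaced at scale $\theta$ permit dilution with $m$ of order $1/\theta$. A chain with $\beta=\theta/B$ can have order $H\theta/B$ states before discounting destroys its value. Their product is of order $H/B$, independently of $\theta$. The two lemmas thus force nearly $H$ units of selection at successively smaller scales. Near scale $1/H$, there is room for nearly $H$ exits, and one more dilution proves the theorem.

### 5.2 Proof Sketch of Theorem 4.2

Put $U_k=\lambda\log\mathbb E_{\pi_k}e^{Q_k/\lambda}\in[V_k,H]$, so that $\bar\pi_{k+1}=\pi_ke^{(Q_k-U_k)/\lambda}$. Define

$$
\Delta_k=(2\lambda+H)\sum_{t\ge0}\gamma^t(P^{\pi_{k+1}})^te_k,\qquad\Delta=\sum_{k<K}\Delta_k .
$$

The first lemma shows that a fit can lower the value only in proportion to its squared Hellinger error.

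**Lemma 5.4 (Approximate monotonicity).** *At every state, $V_k\le U_k\le V_{k+1}+\Delta_k$.*

We cannot prove that all actions of $\pi^\star$ stay covered, because this is false when better actions exist. Instead, we show that an action is no longer needed once its density falls below a fixed floor.

Take densities with respect to $\pi^\star+\sum_{k\le K}\pi_k$, and define

$$
\underline\pi=\pi_0\exp\{-\gamma P\mathcal K-\gamma b-1/H\},\qquad
\sigma(s,a)=K\wedge\min\{k:\pi_k(a\mid s)<\underline\pi(a\mid s)\}.
$$

The relative fitting errors before round $\sigma$ are measured by

$$
z_k=\bigl(1-\sqrt{\pi_{k+1}/\bar\pi_{k+1}}\bigr)_+,\qquad
Z=\sum_{k<\sigma}z_k^2,\qquad\xi=\tfrac94\lambda HZ .
$$

Let $G$ be the set of pairs with $\mathcal K(s)<\infty$, $-\infty<\Gamma\le u$ and $Z\le1/4$. We charge the comparison policy for these errors and terminate it outside $G$. Its value $W$ is the bounded fixed point of the contraction

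$$
\mathcal Tf=\mathbb E_{\pi^\star}\bigl[\mathbf 1_G(r-\xi+\gamma Pf)\bigr]-2\Delta .
$$

**Lemma 5.5 (Statewise regret).** *At every state and for $1\le k\le K$,*

$$
\sum_{j<k}(W-V_j)\le\lambda(\mathcal K+b). \tag{5.4}
$$

Only errors made above the floor are charged. On $\{\Gamma\le u\}$, they can be transferred from $\pi^\star$ to the targets at cost $e^{u+b}$. This bounds $V^{\pi^\star}-W$ and yields (4.1).

### 5.3 Proof Sketch of Theorem 4.3

A downstream state has an action gap of one and needs about $\log C$ units of log-weight to learn. Meanwhile, the optimal action upstream has a deficit close to $H$. Log-concavity makes it lose log-probability about $H$ times as fast. Two supermartingales preserve this comparison under sampling noise.

## 6 Conclusion

Reweighting and refitting converges under initial action coverage, but its worst-case precision requirement is $\exp(-H^{1+o(1)})$ even for the best weight schedule. The KL tilt is optimal at this scale. A polynomial guarantee must therefore use more than the advantage weights of Assumption 4.1 and a bound on the fitting error. Possible resources include likelihood evaluations, structure in the learner, and fresh samples from the initial policy, as in fixed-share updates (Herbster and Warmuth, 1998).

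We have not removed the $o(1)$ from Theorem 4.1. Weights that depend on the state or on the full law of the critic values remain open, as does tabular refitting with weights that are not log-concave.

## Appendix

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 5.1

Write $X_k=\Lambda_{\{k\}}(\theta)$ and $Y_k=\Lambda_{\{k\}}(\theta')$. Call round $k<\tau$ large if $X_k\ge w$.

Suppose first that the large rounds contribute at least $6wM$ to $\sum_kX_k$. Those with $Y_k>X_k/4$ contribute at most $4M$. Make each remaining large round a window, with $d=X_k/4\ge1$. Then

$$
X_k-Y_k\ge d+X_k/2\ge d+2\log H .
$$

These values of $d$ sum to at least $(6w-4)M/4\ge m$. Keep the first $m$ windows, or all of them if there are fewer.

Otherwise the other rounds contribute at least $6wM$. Scan $[0,\tau)$ and close an interval whenever their contribution within it reaches $w$. Each closed interval receives less than $2w$ from them, and the remainder receives less than $w$. There are therefore at least $2M$ closed intervals. At most $M$ of them have $\Lambda_I(\theta')>1$. Choose $m$ of the others and put $d_i=1$. Since $w-1\ge1+2\log H$, (5.3) holds. ∎

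### A.2 Proof of Lemma 5.2

**Initial probabilities.** Put $\rho_i(k)=\pi_k(x_i)/\pi_k(x_{i-1})$. Given $y\in\mathbb R^{m'}$, define $\pi_0(\cdot\mid s)$ by $\pi_0(a^\star)=\pi_0(x_0)$ and $\rho_i(0)=e^{y_i}$. Run the iteration and set

$$
F_i(y)=-2\log H-\sum_{k<k_i}\{\phi_k(\alpha_k(x_i))-\phi_k(\alpha_k(x_{i-1}))\}.
$$

The map $F$ is continuous. It is bounded because $|\alpha_k|\le1$ and the sums are finite. By Brouwer's theorem it has a fixed point, which we use as $y$. Then (5.1) gives $\rho_i(k_i)=H^{-2}$ for every $i$.

**The state is low.** Each $\rho_i$ is nondecreasing in $k$, since $c_i>c_{i-1}$. Hence

$$
\pi_k(x_{i+j})\le H^{-2j}\pi_k(x_i)\qquad(k\le k_{i+1},\ 1\le j\le m'-i). \tag{A.1}
$$

In particular, $\pi_0(a^\star)\ge1/(2+2H^{-2})\ge1/3$. For $k<k_{i+1}$ we also get $\bar c_k\le c_i+2H^{-2}\le c_i/\gamma$. By (5.2), $s$ is low and

$$
q_k(a^\star)\le c_i\qquad(k<k_{i+1}). \tag{A.2}
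$$

Consequently $R_i(k)=\pi_k(x_i)/\pi_k(a^\star)$ is nondecreasing on $0\le k\le k_{i+1}$.

For $k<\tau$ we also have

$$
\alpha_k(x_i)\ge c_0-c_{m'}/\gamma\ge-1/8,\qquad\alpha_k(a^\star)\le\theta'. \tag{A.3}
$$

The last inequality follows from (5.2) if $\beta\le\theta'$. In the other case $a^\star$ is a worst action, so its advantage is nonpositive.

**Each window dilutes.** We have $R_0(k_1)\ge1$. Assuming $R:=R_{i-1}(k_i)\ge1$, we prove

$$
R_i(k_{i+1})\ge e^{d_i}R. \tag{A.4}
$$

At the start of the window, $R_i(k_i)=H^{-2}R$. If $\alpha_k(x_i)\ge\theta$ throughout $I_i$, then (5.1), (A.3) and (5.3) show that $\log R_i$ rises by at least $d_i+2\log H$. This gives (A.4).

Otherwise take $k\in I_i$ with $\alpha_k(x_i)<\theta$. By (A.1) and (A.2),

$$
\theta>\sum_a\pi_k(a)\{c_i-q_k(a)\}\ge100\theta\Bigl(\sum_{j<i}\pi_k(x_j)-2H^{-2}\Bigr).
$$

The exits below $x_i$ therefore have total probability at most $0.02$. Also $\Lambda_{[k_i,k)}(\theta')\le1$, the sum being empty if $|I_i|=1$. So (5.1) and (A.3) give $R_{i-1}(k)\ge R/e$. It follows that $\pi_k(a^\star)\le0.02e$, and then $\pi_k(x_i)\ge0.9$ and $\rho_i(k)\ge45$.

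In particular $k\ne k_i$, so $|I_i|>1$ and $d_i=1$. Now $R_i(k)\ge45R/e\ge eR$, which gives (A.4).

Multiplying (A.4) over $i$ yields $R_{m'}(\tau)\ge e^m$. ∎

### A.3 Proof of Lemma 5.3

Divide the new states, in the order of appending, into $L$ blocks of size $\ell+1$. We construct times $\tau=\tau_0\le\dots\le\tau_L$ such that the last state of block $i$ has $\gamma v_k\le c$ for $k<\tau_i$. For $i=0$ this state is $s^-$.

Suppose $\tau_i$ is given. By (5.2), all states appended after block $i$ satisfy $\gamma v_k\le c$ and $q_k(a^\star)\le c$ for $k<\tau_i$. If $\tau_i=\infty$, we are done. Otherwise (5.1) shows that $\pi_{\tau_i}(a^\star)\le e^{-m}\pi_{\tau_i}(x)$ at all those states.

Let $\tau_{i+1}$ be the first $k\ge\tau_i$ at which some state of block $i+1$ has $\pi_k(a^\star)>3/4$. For $\tau_i\le k<\tau_{i+1}$, consider a state $s$ of this block, with successor $s'$ and $p=\pi_k(a^\star\mid s)$. Then

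$$
v_k(s)-c\le p\{(1-\beta)(v_k(s)-c)+\beta(v_k(s')-c)\}.
$$

Since $p\le3/4$, this implies $(v_k(s)-c)_+\le3\beta\,(v_k(s')-c)_+$. Every state of the block therefore has $\alpha_k(x)\ge-3\beta\ge-1/8$. Its last state has $v_k\le c+1/(8H)\le c/\gamma$, as required.

If $\tau_{i+1}<\infty$, then at some state the ratio $\pi_k(a^\star)/\pi_k(x)$ has risen from at most $e^{-m}$ to more than $3$. Because $\alpha_k(a^\star)\le\beta$, (5.1) gives $\Lambda_{[\tau_i,\tau_{i+1})}(\beta)\ge m+1$. Sum over the blocks and take $\tau'=\tau_L$. ∎

### A.4 Proof of Theorem 4.1

Fix an integer $\ell\ge3/\delta$. All inequalities below hold once $H$ is large in terms of $\ell$. Put

$$
B=H^{1/\ell},\quad\theta_j=B^{-j},\quad M_j=\frac{H}{B^2\kappa^{j-1}},\quad
h_j=\frac18+\frac j{8\ell},\quad L_j=\Bigl\lfloor\frac{H\theta_j}{20\ell(\ell+1)}\Bigr\rfloor .
$$

For $1\le j\le\ell-1$ we have $H\theta_j\ge B$, so $L_j\ge H\theta_j/(40\ell(\ell+1))\ge1$. The move probability $\beta=\theta_j$ meets the conditions of Lemma 5.3.

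Start with one absorbing state of reward one. We prove the following for $j=1,\dots,\ell-1$.

> **Claim $j$.** One can append a chain with at most $(\ell+1)L_i$ states of move probability $\theta_i$ for each $i\le j$, with all exit values at most $h_j$ and $\pi_0(a^\star)\ge1/3$ throughout, so that the following holds for some $\tau\le\infty$. The last state has $\gamma v_k\le h_j$ for $k<\tau$, and either $\tau=\infty$ or $\Lambda_{[0,\tau)}(\theta_j)\ge M_j$.

**Base case.** Append $(\ell+1)L_1$ states with $\beta=\theta_1$, a single exit of value $1/8$, and $\pi_0(a^\star)=1/2$. Lemma 5.3 applies with $\tau=0$ and $m=0$. Claim 1 follows because $L_1\ge M_1$.

**Induction step.** Assume Claim $j$, where $j\le\ell-2$. If $\tau=\infty$ or $\Lambda_{[0,\tau)}(\theta_{j+1})\ge M_{j+1}$, the same chain proves Claim $j+1$. Otherwise apply Lemma 5.1 with

$$
\theta=\theta_j,\quad\theta'=\theta_{j+1},\quad M=M_{j+1},\quad
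m=\Bigl\lfloor\min\Bigl\{M_{j+1},\frac1{800\ell\theta_j}\Bigr\}\Bigr\rfloor\ge1 .
$$

Take $c_0=h_j$. Then $c_{m'}\le h_{j+1}$, and the current last state is low. Use Lemma 5.2 successively to append $(\ell+1)L_{j+1}$ states with $\beta=\theta_{j+1}$, all with the same windows and exits. Lemma 5.3 with $c=c_{m'}$ proves Claim $j+1$, since

$$
L_{j+1}(m+1)\ge\min\Bigl\{M_{j+1},\frac{H}{32000\,\ell^2(\ell+1)B}\Bigr\}=M_{j+1}.
$$

**The initial state.** Take the chain and the round $\tau$ from Claim $\ell-1$. Append the initial state $s_\circ$ with $\beta=1$. There $q_k(a^\star)\le1/4$ for $k<\tau$.

If $\tau=\infty$ or $\Lambda_{[0,\tau)}(0)\ge M_\ell$, give $s_\circ$ one exit $x$ of value $1/2$, and put $\pi_0(a^\star)=1/2$. For $k<\tau$ we have $\pi_k(a^\star)\le1/2$, hence $\alpha_k(a^\star)\le-1/8$ and $\alpha_k(x)\ge0$. If $\tau<\infty$, (5.1) gives $\pi_\tau(a^\star)\le e^{-M_\ell}$.

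Otherwise apply Lemmas 5.1 and 5.2 with

$$
\theta=\theta_{\ell-1}=B/H,\quad\theta'=0,\quad M=M_\ell,\quad m=\lfloor M_\ell\rfloor,\quad c_0=1/2 .
$$

This is permitted because $100\theta m\le100/B\le1/10$. It gives $\pi_\tau(a^\star)\le e^{-\lfloor M_\ell\rfloor}$.

In both cases the exits at $s_\circ$ have value at most $0.6$, and $v_k(s_\circ)\le0.6$ for $k<\tau$. Since $\kappa=O(\log H)$, we have $\lfloor M_\ell\rfloor\ge H^{1-3/\ell}\ge D$.

**Optimality and size.** Under the policy that always takes $a^\star$, a state with move probability $\beta$ multiplies its successor's value by $\{1+1/(\beta(H-1))\}^{-1}$. Every nonabsorbing state therefore has normalized value at least

$$
\gamma\exp\Bigl\{-\sum_{j<\ell}\frac{(\ell+1)L_j}{\theta_j(H-1)}\Bigr\}\ge\gamma\exp\Bigl\{-\frac H{20(H-1)}\Bigr\}\ge0.9 .
$$

This exceeds every exit value, so the policy is optimal. There are $O(H/B)$ nonabsorbing states and $O(\ell H/B^2)$ distinct exit values. This proves the size bounds and part 1.

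If $\tau=\infty$, the exact sequence proves part 2. Otherwise replace $\pi_\tau(\cdot\mid s_\circ)$ by its conditional law on the exits, and continue exactly. Removing an action of probability $p$ has squared Hellinger error $2-2\sqrt{1-p}\le2p$. The action never returns, so $v_k(s_\circ)\le0.6$ for all $k$. ∎

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 5.4

For $p,q\ge0$ and $z>-1$, completing the square gives the usual dual bound for the Hellinger distance:

$$
pz+(\sqrt p-\sqrt q)^2\ge\frac{qz}{1+z}. \tag{B.1}
$$

Let $c=2+H/\lambda$. For $x\ge2-c$,

$$
\frac x{1+x/c}\ge1-e^{-x}. \tag{B.2}
$$

For $x\ge0$, this follows from $c\ge2$ and $e^{-x}\ge(2-x)/(2+x)$. For $x=-y<0$, it follows from $y/(1-y/c)\le y+y^2/2\le e^y-1$.

Take $x=(Q_k-U_k)/\lambda\ge2-c$. Integrate (B.1) with $z=x/c$, $p=\pi_{k+1}$ and $q=\bar\pi_{k+1}$. By (B.2),

$$
\mathbb E_{\pi_{k+1}}x+c\,e_k\ge\mathbb E_{\bar\pi_{k+1}}(1-e^{-x})=0 .
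$$

Thus $\mathbb E_{\pi_{k+1}}Q_k\ge U_k-(2\lambda+H)e_k$. The performance-difference identity (Kakade and Langford, 2002) and $U_k\ge V_k$ now give

$$
V_{k+1}-V_k=\sum_{t\ge0}\gamma^t(P^{\pi_{k+1}})^t(\mathbb E_{\pi_{k+1}}Q_k-V_k)\ge U_k-V_k-\Delta_k .\qquad∎
$$

Summing the lemma shows that, for $i\le j<K$ and $k\le K$,

$$
U_i\le U_j+\Delta,\qquad V_j\le V_K+\Delta,\qquad\sum_{j<k}(U_j-V_j)\le H+\Delta. \tag{B.3}
$$

### B.2 Proof of Lemma 5.5

Since $e^{-\gamma b}\le H^{-\gamma}\le2/H$, the definition of $b$ gives

$$
\gamma b+1/H+e^{-\gamma b}+H/\lambda\le b. \tag{B.4}
$$

The zero function satisfies (5.4) in place of $W$. Because $\mathcal T^n0\to W$ uniformly, it suffices to show that $\mathcal Tf$ satisfies (5.4) whenever $f$ does.

Fix a state with $\mathcal K(s)<\infty$; at other states there is nothing to prove. For $\pi^\star$-almost every action, $\Gamma$ is finite and $\underline\pi>0$. Put $F=\mathbf 1_G(r-\xi+\gamma Pf)$.

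First let $(s,a)\in G$ and $k\le\sigma$. For $j<\sigma$ we have $z_j\le1/2$, so $\log(\bar\pi_{j+1}/\pi_{j+1})\le3z_j$. Hence

$$
\lambda\sum_{j<k}\log\frac{\bar\pi_{j+1}}{\pi_{j+1}}\le3\lambda\sqrt{kZ}\le\frac\lambda H+k\xi .
$$

Using $Q_j-U_j=\lambda\log(\bar\pi_{j+1}/\pi_j)$ and the hypothesis on $f$, we obtain

$$
\begin{aligned}
\sum_{j<k}(F-U_j)&=\sum_{j<k}(Q_j-U_j)+\gamma P\sum_{j<k}(f-V_j)-k\xi\\
&\le\lambda\log\frac{\pi_k}{\pi_0}+\frac\lambda H+\gamma\lambda(P\mathcal K+b)
=\lambda\log\frac{\pi_k}{\underline\pi}.
\end{aligned} \tag{B.5}
$$

Next let $(s,a)\in G$ and $k>\sigma$. Then $\sigma\ge1$ and $\pi_\sigma<\underline\pi$. By (B.5), $\sum_{j<\sigma}(F-U_j)<0$, so $F<U_i$ for some $i<\sigma$. By (B.3), $F-U_j\le\Delta$ for all $j\ge\sigma$. Thus $\sum_{j<k}(F-U_j)\le k\Delta$.

Outside $G$ we have $F=0\le U_j$. In all three cases,

$$
\sum_{j<k}(F-U_j)\le k\Delta+\lambda\log\frac{\underline\pi+\pi_k}{\underline\pi}.
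$$

Now $\mathbb E_{\pi^\star}\Gamma=\mathcal K$ and $\int\underline\pi\le e^{-\gamma b}$. Jensen's inequality gives

$$
\mathbb E_{\pi^\star}\log\frac{\underline\pi+\pi_k}{\underline\pi}
=\mathbb E_{\pi^\star}\log\frac{\pi^\star}{\underline\pi}+\mathbb E_{\pi^\star}\log\frac{\underline\pi+\pi_k}{\pi^\star}
\le\mathcal K+\gamma b+\frac1H+e^{-\gamma b}.
$$

Finally, $\mathcal Tf=\mathbb E_{\pi^\star}F-2\Delta$. By (B.3) and (B.4),

$$
\sum_{j<k}(\mathcal Tf-V_j)\le\lambda\Bigl(\mathcal K+\gamma b+\frac1H+e^{-\gamma b}\Bigr)+H+(1-k)\Delta\le\lambda(\mathcal K+b).\qquad∎
$$

### B.3 Proof of Theorem 4.2

Unmarked expectations and probabilities are under $d^{\pi^\star}\otimes\pi^\star$. We have $\mathbb E_{P_1}\mathcal K=HD_0<\infty$, so $\mathcal K$ and $\Gamma$ are finite almost surely. Also $P_1\le Hd^{\pi^\star}$. Lemma 5.5 and (B.3) give

$$
\mathbb E_{P_1}W-J(\pi_K)\le\frac{\lambda(HD_0+b)}K+H\,\mathbb E\Delta. \tag{B.6}
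$$

The operator $\mathcal T$ is monotone and $\mathcal TV^{\pi^\star}\le V^{\pi^\star}$, so $W\le V^{\pi^\star}$. Subtracting their Bellman equations yields

$$
V^{\pi^\star}-W\le\mathbb E_{\pi^\star}[H\mathbf 1_{G^c}+\xi\mathbf 1_G]+2\Delta+\gamma P^{\pi^\star}(V^{\pi^\star}-W).
$$

Iterating this inequality gives

$$
J(\pi^\star)-\mathbb E_{P_1}W\le H^2\,\mathbb P(G^c)+H\,\mathbb E[\xi\mathbf 1_G]+2H\,\mathbb E\Delta. \tag{B.7}
$$

If $\Gamma\le u$ and $k<\sigma$, then (B.4) and $\pi_k\le e^{H/\lambda}\bar\pi_{k+1}$ imply

$$
\pi^\star=e^{\Gamma+\gamma b+1/H}\underline\pi\le e^{u+\gamma b+1/H}\pi_k\le e^{u+b}\bar\pi_{k+1}.
$$

Since $\int z_k^2\,\mathrm d\bar\pi_{k+1}\le e_k$, it follows that $\mathbb E[Z\mathbf 1_{\{\Gamma\le u\}}]\le e^{u+b}K\varepsilon$. Therefore

$$
\mathbb P(G^c)\le\mathbb P(\Gamma>u)+4e^{u+b}K\varepsilon,\qquad
\mathbb E[\xi\mathbf 1_G]\le\tfrac94\lambda He^{u+b}K\varepsilon .
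$$

The definition of $\nu_k$ gives $\mathbb E\Delta\le(2\lambda+H)HK\varepsilon$. Add (B.6) and (B.7), and use $e^{u+b}\ge20H$. This proves (4.1).

If $\pi^\star\le C\pi_0$, then $\mathcal K\le H\log C$ and $\Gamma\le(1+\gamma H)\log C=H\log C$. For $\lambda=H^2$ we have $e^b=e^4H$, and $u=H\log C$ gives (4.2). ∎

## C Proofs for the Diffusion and Tabular Actors

### C.1 Derivation of (3.1)

Nonzero vectors in a Hilbert space satisfy

$$
\Bigl\|\frac x{\|x\|}-\frac y{\|y\|}\Bigr\|\le\frac{2\|x-y\|}{\|y\|}. \tag{C.1}
$$

Apply this in $L^2(\pi_k)$ with $x=e^{\widehat Q_k/(2\lambda)}$ and $y=e^{Q_k/(2\lambda)}\ge1$. The mean value theorem gives

$$
\mathsf h^2(\widehat\pi_{k+1},\bar\pi_{k+1})\le\lambda^{-2}e^{B_Q/\lambda}\,\mathbb E_{\pi_k}(\widehat Q_k-Q_k)^2 .
$$

The triangle inequality for $\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$ prove (3.1). ∎

### C.2 Proof of Theorem 4.3

**Part 1.** The initial state is $s_1$, and the MDP is defined as follows.

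- At $s_1$, action 1 pays one and moves to $s_2$. The other actions pay $1-\delta$ and move to $s_3$.
- At $s_2$, every action stays at $s_2$. Action 1 pays one and the others pay zero.
- The state $s_3$ is absorbing and pays $1-\delta$.

The optimal return is $H$. Put $p_k=\pi_k(1\mid s_2)$ and $f_k=\pi_k(1\mid s_1)$, and let $\widehat p_k,\widehat f_k$ be the corresponding sample frequencies. Define

$$
\eta_k=\log\frac{g_k(0)}{g_k(-1)},\qquad T_k=\sum_{j<k}\eta_j,\qquad
\omega=(1-5\delta)H,\qquad\tau=\min\{k:p_k>\delta\}.
$$

The advantages at $s_2$ are $1-p_k$ and $-p_k$. By log-concavity, their weight ratio lies in $[1,e^{\eta_k}]$. Thus $p_{k+1}\le e^{\eta_k}\widehat p_k$ pathwise, and $p_ke^{-T_k}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $7/8$ it never exceeds $8/C$. On this event,

$$
\tau<\infty\quad\Longrightarrow\quad e^{T_\tau}\ge\delta C/8. \tag{C.2}
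$$

The action values at $s_1$ are $1+(H-1)p_k$ and $(1-\delta)H$. Suppose $p_k,f_k,\widehat f_k\le\delta$. Then action 1 has advantage at most $-(1-4\delta)H\le-1$, and the others have nonnegative advantage. By log-concavity, the ratio $\varrho$ of its weight to theirs is at most $e^{-(1-4\delta)H\eta_k}$. The weighted arithmetic–geometric mean inequality gives

$$
f_{k+1}=\frac{\varrho\widehat f_k}{\varrho\widehat f_k+1-\widehat f_k}\le\widehat f_k\,\varrho^{1-\widehat f_k}\le\widehat f_ke^{-\omega\eta_k}.
$$

Consider the sequence $f_0,\ \widehat f_0,\ f_1e^{\omega T_1},\ \widehat f_1e^{\omega T_1},\dots$. Stop it at $f_\tau e^{\omega T_\tau}$ or at its first term above $8/C$, whichever comes first. Since $8/C\le\delta$, it is a nonnegative supermartingale starting at $1/C$. With probability at least $7/8$, it never exceeds $8/C$.

Combining this with (C.2), with probability at least $3/4$ either $\tau=\infty$ or

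$$
nf_\tau\le n\,\frac8C\Bigl(\frac{\delta C}8\Bigr)^{-\omega}\le\delta .
$$

In the latter case, the sample at $s_1$ in round $\tau$ contains action 1 with conditional probability at most $\delta\le1/8$. If it does not, then $f_k=0$ for all $k>\tau$.

Thus, with probability at least $5/8$, we have $J(\pi_k)\le(1-\delta)H$ for $k\ne\tau$, and $J(\pi_\tau)\le(1-\delta+\delta^2)H$ if $\tau<\infty$.

**Part 2.** Let $\pi_k^n$ be the unweighted empirical law at a state. The weights at that state differ by a factor of at most $e$. By (C.1),

$$
e_k(s)\le4e\,\mathsf h^2(\pi_k^n,\pi_k)\le4e\,\chi^2(\pi_k^n\|\pi_k).
$$

The last divergence has conditional expectation at most $C/n$. Summing over states gives $\mathbb E\varepsilon\le4eSC/n$. In (4.2), choose $K$ and then $n$ to make each term at most $\delta H/20$ in expectation. ∎
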